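\documentclass{amsart}
\usepackage{amssymb,amsfonts}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathbf n}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[What a large complex shift detects]{What a large complex shift detects: invariant subspaces of weakly random Schr\"odinger operators on billiard tables}
\author{Claude}
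\date{Autonomous unpublished manuscript}


\begin{abstract}
Ovall and Reid, and then Darrow and Ovall, look for eigenvectors of a self-adjoint operator $\cL$ near a subspace by adding $\ii s$ times the projector onto that subspace and keeping the eigenvalues $\mu$ of large imaginary part. Their guarantee requires $s$ to be below the spectral gap. We determine which vectors are selected by much larger shifts. Here $\cL$ is a Dirichlet Schr\"odinger operator with bounded potential on a bounded, piecewise smooth domain, the subspace is $L^2(K)$ for a Lipschitz subdomain $K$, and we add an arbitrarily weak random real potential whose Fourier coefficients have polynomial size.

The results hold almost surely along sequences of energies $\Lambda\to\infty$, for all but countably many thresholds $\beta$, up to a vanishing fraction of the states in the energy window. If $\sqrt\Lambda\lesssim s\ll\sqrt\Lambda\log\Lambda$, the invariant subspace for $\Im\mu\geq\beta s$ is the quantization of the set of billiard trajectories that spend at least a fraction $\beta$ of their time in $K$. Nothing is assumed about the dynamics, so this is a non-self-adjoint form of Percival's conjecture on every such table. If $\sqrt\Lambda\log\Lambda\ll s\leq\Lambda^{1-\kappa}$ with $\kappa>0$, and $0<\beta<1$, the same subspace fills the whole energy window over $K$, whatever the dynamics. In both ranges it approximately contains the eigenvectors of the original operator that are well localized in $K$.
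\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}
Whispering gallery modes, states trapped behind an obstacle, and states bound to a defect all keep most of their mass in one part of the domain. They sit among many other eigenmodes, and one would like to isolate them without computing the rest. Darrow and Ovall~\cite{DO}, extending work of Ovall and Reid~\cite{OR}, study the following task.
\begin{equation}\tag{T}\label{KeyTask}
\parbox{\dimexpr\linewidth-4em}{For a self-adjoint operator $\cL$ and a closed subspace $W$, isolate those eigenvectors in a given energy window whose relative distance to $W$ is below a given tolerance.}
\end{equation}
Let $Q$ be the orthogonal projector onto $W$, and put
\[
\tau(v)=\|Qv\|/\|v\|\quad,\quad \delta(v)=\|(I-Q)v\|/\|v\|~.
\]
An eigenpair $(\mu,\phi)$ of $\cL+\ii sQ$ satisfies $\Im\mu=s\,\tau^2(\phi)$, and their method keeps the eigenvalues near the top of the strip $0\leq\Im\mu\leq s$. They prove that it finds the desired eigenpairs when $s$ is small compared with the spectral gap~\cite[Theorem 2.5]{DO}. For a Schr\"odinger operator in dimension $d$, the mean gap at energy $\Lambda$ is of order $\Lambda^{1-d/2}$. A shift that small separates the wanted eigenvalues from their neighbors no better than they were separated already. Larger shifts mix many eigenvectors and make the operator far from normal. This raises two questions: which vectors does a large shift select, and how large can it be before the selection stops being informative?

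For eigenvalues, related questions have been studied for damped waves. On closed manifolds, Sj\"ostrand~\cite{Sj00} showed that most imaginary parts lie near the interval between the essential infimum and supremum of the time average of the damping. Asch and Lebeau~\cite{AL} investigated their distribution on planar domains with radial symmetry. Hitrik and Sj\"ostrand~\cite{HS} proved a Weyl law for them in analytic, completely integrable systems of dimension two, and Anantharaman~\cite{An} bounded the number of atypical ones in negative curvature. For results on individual damped eigenmodes, see Rivi\`ere~\cite{Ri}. For self-adjoint operators, Percival~\cite{Pe} conjectured that the eigenvectors split into families living on the regular and the chaotic parts of phase space. Gomes~\cite{Go} proved this for almost every member of a family of mushroom billiards. We know of no earlier description of the invariant subspaces of a damped operator with general dynamics.

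In the present work we give such a description for spatial localization, the setting of~\cite{OR}. We take $\cL=-\Delta+V_0$ with Dirichlet conditions on a piecewise smooth domain $\Omega$, and $Q=\chi_K$. We also add a random real potential $V$, which may be as small as we like in any fixed $C^m$ norm. Let $\cE$ be the invariant subspace of $\cL+V+\ii sQ$ for the eigenvalues with $\Re\mu\in[a\Lambda,b\Lambda]$ and $\Im\mu\geq\beta s$. Theorem~\ref{Main} says that, almost surely and for all but countably many $\beta\in(0,1)$, the phase space density of $\cE$ converges as $\Lambda\to\infty$ to the indicator function of the following part of the energy shell:
\begin{align*}
&\{\text{orbits spending a fraction $\geq\beta$ of their time in $K$}\}&&\text{if }\sqrt\Lambda\lesssim s\ll\sqrt\Lambda\log\Lambda~,\\
&\{\text{all points over $K$}\}&&\text{if }\sqrt\Lambda\log\Lambda\ll s\leq\Lambda^{1-\kappa}~.
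\end{align*}
In the first range the shift separates invariant sets of the billiard flow, as Percival's picture would have it. The transition occurs at $\sqrt\Lambda\log\Lambda$, a logarithm above the scale at which a wave packet is appreciably amplified in crossing $K$ once.

The proof compares the eigenvectors and the singular vectors of the propagator, at a time when its norm is a small power of $\Lambda$. Averaging over logarithmic times appears in~\cite{An}. We identify the singular vectors with reflected Gaussian beams~\cite{Ra}, followed for logarithmic times as in~\cite{CR}. The use of small random perturbations to bound determinants from below is due to Hager and Sj\"ostrand~\cite{HaS}, and the use of complex symmetry to do so with a potential is due to Sj\"ostrand~\cite{Sj10}; see~\cite{Be} for a recent result of this kind. In those works the principal symbol is complex, whereas here it is real.

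Section~\ref{Theory} contains the main theorem and its proof. Section~\ref{Algorithm} draws the consequences for~\eqref{KeyTask}, and Section~\ref{Applications} treats some particular domains.

\section{Theoretical Results}\label{Theory}
Let $\Omega\subset\RR^d$, $d\geq2$, be a bounded Lipschitz domain that is \emph{piecewise smooth} in the following sense. There is a closed set $\Sigma\subset\partial\Omega$, possibly empty, whose $t$-neighborhood has volume $O(t^2)$ as $t\to0$. In the ball of radius $c\min\{1,\dist(x_0,\Sigma)\}$ about any $x_0\in\partial\Omega\setminus\Sigma$, the domain is the region on one side of a graph over the tangent plane, with $C^3$ norm at most $C$. Smooth domains, polygons, polyhedra, stadia and mushrooms qualify. Let $K\subset\Omega$ be a measurable set such that the $t$-neighborhood of $\partial K$ has volume $O(t)$, for instance a Lipschitz subdomain.

Throughout, $\Delta$ is the Dirichlet Laplacian, $V_0\in L^\infty(\Omega;\RR)$, and
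\[
\cL=-\Delta+V_0\quad,\quad \cL_V(s)=\cL+V+\ii s\chi_K~.
\]
To define $V$, place $\overline\Omega$ inside a periodic cube $\TT$. Let $e_0,e_1,\ldots$ be the real trigonometric orthonormal basis of $L^2(\TT)$, ordered by frequency, so that $e_0$ is constant. Fix any $\epsilon_0>0$ and $p>1$, and set
\begin{equation}\label{Noise}
V=\epsilon_0\sum_{k\geq0}(1+k)^{-p}\,\omega_k\,e_k~,
\end{equation}
with $\omega_k$ independent and uniform on $[-1,1]$. Note that $\|V\|_\infty$ is bounded by a deterministic constant.

For $\rho=(x,\xi)\in\Omega\times\RR^d$, let $(x(t),\xi(t))$ be the billiard trajectory starting at $\rho$, with $\dot x=2\xi$. It is defined for all time for almost every $\rho$, and the flow preserves the Lebesgue measure $|\cdot|$; see~\cite[Chapter 6]{CFS}. By the ergodic theorem,
\[
\bar\chi_K(\rho)=\lim_{T\to\pm\infty}\frac1T\int_0^T\chi_K(x(t))\,dt
\]
exists almost everywhere, with the same value for both signs. It does not depend on $|\xi|$. For a compact interval $J\subset(0,\infty)$, we write $X_J=\{\rho\in\Omega\times\RR^d:|\xi|^2\in J\}$.

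At energy $\Lambda$ we put $h=\Lambda^{-1/2}$ and use the coherent states
\[
g_\rho(y)=(\pi h)^{-d/4}\exp\Big(\frac{\ii}{h}\,\xi\cdot(y-x)-\frac{|y-x|^2}{2h}\Big)\quad,\quad \rho\in\RR^{2d}~,
\]
restricted to $y\in\Omega$. They resolve the identity, so for $\cB$ of trace class on $L^2(\Omega)$,
\begin{equation}\label{Trace}
(2\pi h)^d\tr\cB=\int_{\RR^{2d}}\ip{\cB g_\rho}{g_\rho}\,d\rho~.
\end{equation}
For an orthogonal projector $\Pi$, the function $\|\Pi g_\rho\|^2$ is the phase space (Husimi) density of its range.

\begin{theorem}\label{Main}
Let $\Omega$, $K$, $V_0$ and $V$ be as above. Let $(\Lambda,s)=(\Lambda_n,s_n)$ be a deterministic sequence with $\Lambda_n\geq n$, in one of the following regimes.
\begin{enumerate}
\item[(A)] $\inf s/\sqrt\Lambda>0$ and $s/(\sqrt\Lambda\log\Lambda)\to0$. In this case put $q=\bar\chi_K$.
\item[(B)] $s/(\sqrt\Lambda\log\Lambda)\to\infty$, and $s\leq\Lambda^{1-\kappa}$ for some $\kappa>0$. In this case put $q(x,\xi)=\chi_K(x)$.
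\end{enumerate}
Then almost surely the following holds for all $0<a<b$ and all $\beta\in(-1,1)$ with $|\{q=\beta\}|=0$. Let $\cE=\cE(\beta)$ be the span of the generalized eigenvectors of $\cL_V(s)$ whose eigenvalues satisfy
\[
a\Lambda\leq\Re\mu\leq b\Lambda\quad,\quad \Im\mu\geq\beta s~,
\]
let $\Pi$ be the orthogonal projector onto $\cE$, and let $\cS=\{\rho\in X_{[a,b]}:q(\rho)\geq\beta\}$. Then
\begin{equation}\label{MainLimit}
\lim_{n\to\infty}\int_{\RR^{2d}}\Big|\,\|\Pi g_\rho\|^2-\one_{\cS}(\rho)\Big|\,d\rho=0~.
\end{equation}
In particular, $\dim\cE/N\to|\cS|/|X_{[a,b]}|$, where $N$ is the number of eigenvalues of $\cL$ in $[a\Lambda,b\Lambda]$.
\end{theorem}

The last assertion follows from~\eqref{MainLimit}, \eqref{Trace} and Weyl's law. The proof of~\eqref{MainLimit} uses three propositions. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms of operators, and refer to~\cite{Si} for Schatten classes, Weyl's inequalities and determinants. Eigenvalues are counted with algebraic multiplicity.

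We first record two elementary facts about $H_0=-h^2\Delta$. Suppose that $\xi$ is bounded and $\dist(x,\partial\Omega)>h^{1/4}$. Cutting $g_\rho$ off smoothly at radius $h^{1/4}$ changes it by $O(h^\infty)$ and gives a vector on which $H_0-|\xi|^2$ is $O(h^{1/2})$. By the spectral theorem, for bounded Lipschitz $F$,
\begin{equation}\label{Energy}
\|(F(H_0)-F(|\xi|^2))g_\rho\|\leq Ch^{1/2}\,(\sup|F|+\mathrm{Lip}\,F)~.
\end{equation}
Hence $\|\one_J(H_0)g_\rho\|\to1$ in the interior of $X_J$. By~\eqref{Trace} and Weyl's law, the integral of its square over $\RR^{2d}$ tends to $|X_J|$, so
\begin{equation}\label{Window}
\|\one_J(H_0)g_\rho\|^2\to\one_{X_J}(\rho)\quad\text{in }L^1(\RR^{2d})~.
\end{equation}
Both facts also hold with $h^2\cL$ in place of $H_0$.

The first proposition says that the dominant invariant subspace of an operator captures its dominant singular vectors, provided that the left and right singular subspaces nearly agree and the resolvent is controlled at one point.

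\begin{proposition}\label{Abstract}
Let $G$ be of trace class, with eigenvalues $\lambda_j$ and singular values $\sigma_j$. Let $\zeta\neq0$ be in its resolvent set, and put $r=|\zeta|/2$. Define
\begin{gather*}
P_+=\frac{G^*G}{|\zeta|^2+G^*G}\quad,\quad P_-=\frac{GG^*}{|\zeta|^2+GG^*}\quad,\quad B=\tfrac12\log_+(GG^*/r^2)~,\\
\nu=\sum_j\min\{1,\sigma_j/r\}\quad,\quad \Gamma=(1+\|G\|/r)\,\|(I-G/\zeta)^{-1}\|~,\\
\cR=\nu+\tr\big(P_+(I-P_-)\big)\log\Gamma~.
\end{gather*}
Let $\Pi$ be the orthogonal projector onto the span of the generalized eigenvectors with $|\lambda_j|>r$. Then, with an absolute constant $C$,
\begin{equation}\label{Chain}
\tr B-C\cR\leq\sum_j\log_+(|\lambda_j|/r)\leq\tr(\Pi B)\leq\tr B~.
\end{equation}
\end{proposition}
\begin{proof}
Put $\tilde G=G/\zeta$, $D=(I+\tilde G\tilde G^*)^{1/2}$ and $Z=D^{-1}(I-\tilde G)$. Then
\[
ZZ^*=I-Y\quad,\quad Y=D^{-1}(\tilde G+\tilde G^*)D^{-1}~.
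\]
Since $\tilde G^*D^{-2}\tilde G=P_+$ and $D^{-2}=I-P_-$, we have $\|Y\|_2^2\leq4\tr(P_+(I-P_-))$. Also $\|Y\|_1\leq2\|D^{-1}\tilde G\|_1\leq2\nu$. Every eigenvalue $y$ of $Y$ satisfies $1-y\geq\|Z^{-1}\|^{-2}\geq\Gamma^{-2}$, and $\Gamma\geq1$. Treating $y\leq1/2$ and $y>1/2$ separately gives $\log(1-y)\geq-2|y|-8y^2\log\Gamma$. Since $\log\det D\geq\tr B-\nu\log2$, we obtain
\begin{equation}\label{OnePoint}
\log|\det(I-G/\zeta)|=\log\det D+\tfrac12\log\det(I-Y)\geq\tr B-C\cR~.
\end{equation}

The function $u(z)=\tr B+\nu-\log|\det(I-zG)|$ is superharmonic. It is nonnegative for $|z|\leq1/r$, because $\sum_j\log(1+\sigma_j/r)\leq\tr B+\nu$. The Poisson kernel of this disk at $1/\zeta$ is at least $1/3$. So the mean of $u$ over $|z|=1/r$ is at most $3u(1/\zeta)$, which is at most $C\cR$ by~\eqref{OnePoint}. Jensen's formula now gives the first inequality in~\eqref{Chain}.

For the second, let $G_0$ be the restriction of $G$ to the range of $\Pi$, and let $D_0$ be the compression of $e^{-2B}$ to that range. From $\|e^{-B}G\|\leq r$ we get $G_0^*D_0G_0\leq r^2$, and therefore
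\[
\log\det D_0\leq-2\sum_j\log_+(|\lambda_j|/r)~.
\]
For unit vectors, $\log\ip{e^{-2B}v}{v}\geq-2\ip{Bv}{v}$. Summing over an orthonormal eigenbasis of $D_0$ gives $\log\det D_0\geq-2\tr(\Pi B)$, as needed. The third inequality holds because $B\geq0$.
\end{proof}

The next proposition is the only place where the distribution of $V$ matters. The norm of an inverse that does not exist is taken to be infinite.

\begin{proposition}\label{Resolvent}
There is a constant $C$, depending only on $\Omega$, $\TT$, $\epsilon_0$ and $p$, with the following property. If $\Lambda\geq2$, $t\geq1$, and $U\in L^\infty(\Omega;\CC)$ is deterministic with $\|U\|_\infty\leq\Lambda$, then
\[
\mathbb P\big(\|(-\Delta+U+V)^{-1}\|>t\big)\leq\Lambda^Ct^{-1/2}~.
\]
\end{proposition}
\begin{proof}
Write $A=-\Delta+U+V$ and $\Lambda_1=\Lambda+\sup_\omega\|V\|_\infty+2$. Fix $c_1>0$ with $c_1\|e_k\|_\infty\leq1/4$ for all $k$. Let $\mathcal V$ be the set of functions
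\[
v=1+c_1(\iota e_k+\iota'e_l)\quad,\quad \iota,\iota'\in\{0,1\}\quad,\quad k,l\leq\Lambda^{C_1}~.
\]
They satisfy $1/2\leq v\leq3/2$. We claim that, for suitable constants $C_1$ and $C_2$,
\begin{equation}\label{Claim}
\|A^{-1}\|>t\geq\Lambda^{C_2}\ \Longrightarrow\ A-zv\text{ is singular for some }v\in\mathcal V,\ |z|\leq t^{-1/2}~.
\end{equation}

We may assume that $R=A^{-1}$ exists, and we put $M=\|R\|$. Let $\varphi_1,\ldots,\varphi_m$ be real orthonormal eigenfunctions of $-\Delta$ for the eigenvalues up to $\Lambda_1$, so that $m\leq\Lambda^C$. Let $F$ be $\Lambda_1$ times the projector onto their span. Since $\Re(A+F)\geq2$, the inverse $R_0=(A+F)^{-1}$ has norm at most $1/2$, and
\[
R=R_0+R_1\quad,\quad R_1=R_0(F+FRF)R_0~.
\]
All of these operators equal their transposes. So $R_1$ has a symmetric kernel
\[
R_1(x,y)=\sum_{i,j\leq m}c_{ij}\,u_i(x)u_j(y)\quad,\quad u_j=R_0\varphi_j\quad,\quad|c_{ij}|\leq\Lambda^CM~.
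\]
The equation for $u_j$ gives $\|u_j\|_{H^1_0}\leq\Lambda^C$. The operator $S=(1-\Delta)^{-1}$ preserves positivity and is dominated by its counterpart on $\RR^d$. It is therefore a contraction on $L^\infty$, and $S^d$ maps $L^2$ to $L^\infty$. This gives $\|\varphi_j\|_\infty\leq\Lambda^C$, and then $|u_j|\leq\Lambda_1S|u_j|+\Lambda^C$. Iterating $d$ times, $\|u_j\|_\infty\leq\Lambda^C$.

Consider the function $\varkappa(x,y)=R_1(x,y)^2$, extended by zero to $\TT\times\TT$. By the above,
\[
\|\varkappa\|_{H^1}\leq\Lambda^CM^2\quad,\quad\|\varkappa\|_{L^2}\geq c\|\varkappa\|_{L^1}=c\|R_1\|_2^2\geq c(M-1)^2~.
\]
At least half of its $L^2$ mass therefore lies at frequencies below a fixed power of $\Lambda$. This fixes $C_1$, and shows that $|\iint\varkappa(x,y)e_k(x)e_l(y)|\geq\Lambda^{-C}M^2$ for some $k,l\leq\Lambda^{C_1}$. By symmetry of the kernel, $\tr(R_1vR_1v)=\iint\varkappa(x,y)v(x)v(y)$. Taking the second difference in $(\iota,\iota')$, we find $v\in\mathcal V$ with
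\begin{equation}\label{BigTrace}
|\tr(R_1vR_1v)|\geq\Lambda^{-C}M^2~.
\end{equation}

For $|z|\leq1$, the operator $A-zv=A(I-zRv)$ is singular exactly at the zeros of
\[
\Phi(z)=\det\big(I-z(I-zR_0v)^{-1}R_1v\big)~.
\]
We have $\Phi(0)=1$ and $|\Phi|\leq(1+CM)^m$. The coefficient of $z^2$ in $\log\Phi$ is $-\tr(R_0vR_1v)-\frac12\tr(R_1vR_1v)$, and its first term is $O(mM)$. Suppose that $\Phi$ has no zero in $|z|\leq M^{-1/2}$. Then the Borel--Carath\'eodory inequality bounds this coefficient by $CMm\log(1+CM)$. That contradicts~\eqref{BigTrace} when $M\geq\Lambda^{C_2}$ and $C_2$ is large, which proves~\eqref{Claim}.

Now fix $v\in\mathcal V$, and let $z_j$ be the values of $z$ for which $A-zv$ is singular. The numbers $(z_j+2\Lambda_1)^{-1}$ are eigenvalues of $(A+2\Lambda_1v)^{-1}v$. Since $\Re(A+2\Lambda_1v)\geq1-\Delta$, this operator has the form $S^{1/2}S'S^{1/2}v$ with $\|S'\|\leq1$, so its Schatten $d$-norm is bounded. By Weyl's inequality, any disk about $0$ of fixed radius contains at most $\Lambda^C$ of the $z_j$.

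Replacing $V$ by $V+\lambda v$, with $\lambda\in\RR$, replaces each $z_j$ by $z_j+\lambda$. It moves at most three of the $\omega_k$, along a line and with speed at most $\Lambda^{C}$. They stay in $[-1,1]$ only for $|\lambda|\leq C$. On each such line, the set where $\min_j|z_j|\leq t^{-1/2}$ thus has length at most $\Lambda^Ct^{-1/2}$. By Fubini's theorem, this event has probability at most $\Lambda^Ct^{-1/2}$. Summing over $\mathcal V$ and using~\eqref{Claim} proves the proposition for $t\geq\Lambda^{C_2}$. For smaller $t$ it is trivial.
\end{proof}

The third proposition follows a wave packet through a logarithmic number of reflections. It will be essential that the exceptional set has measure $o(\theta)$, and not merely $O(\theta)$.

\begin{proposition}\label{Packets}
Let $J\subset(0,\infty)$ be a compact interval. There are $\gamma\in(0,1/16)$ and a function $\eta$, with $\eta(\theta)/\theta\to0$ as $\theta\to0$, such that the following holds. If $0<\theta\leq\gamma/2$ and $0<T=T(h)\leq\theta\log(1/h)$, there are sets $X^h\subset X_J$ with $\limsup_{h\to0}|X_J\setminus X^h|\leq\eta(\theta)$ such that, for small $h$, every $\rho\in X^h$ satisfies $\dist(x,\partial\Omega)\geq h^\gamma$ and
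\begin{equation}\label{Follow}
\int_{-T}^T\big\|\big(\chi_K-\chi_K(x(t))\big)\,e^{-\ii tH_0/h}g_\rho\big\|\,dt\leq CTh^\gamma~.
\end{equation}
\end{proposition}
\begin{proof}
Put $\ell=h^\gamma$ and $T_1=\theta\log(1/h)+1$. Below, the exponent in any bound $\ell^{-C}$ depends only on $d$, and $\gamma$ is chosen at the end.

\emph{Good trajectories.} Let $t_k$ be the reflection times, and let $\nn$ be the outer normal at the boundary point nearest to $x(t)$. With a constant $C_0$ specified below, let $X^h$ consist of the $\rho\in X_J$ such that:
\begin{enumerate}
\item[(i)] $\dist(x(0),\partial\Omega)\geq\ell$, and $\dist(x(t),\Sigma)\geq\ell$ for $|t|\leq T_1$;
\item[(ii)] $|\xi(t)\cdot\nn|\geq\ell$ whenever $|t|\leq T_1$ and $\dist(x(t),\partial\Omega)\leq\ell^3$;
\item[(iii)] $\prod_{|t_k|\leq T_1}(1+C_0/|\xi(t_k)\cdot\nn|)\leq\ell^{-1}$;
\item[(iv)] during $[-T,T]$, the point $x(t)$ spends time at most $T\ell$ within $h^{1/4}$ of $\partial K$.
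\end{enumerate}
A trajectory that comes within $\ell$ of $\Sigma$ stays for time $\ell$ in a set of volume $O(\ell^2)$. One that satisfies (i) and violates (ii) stays for time $\ell^3$ in a set of volume $O(\ell^4)$, because $\nn$ is Lipschitz there and reflections preserve $|\xi\cdot\nn|$. By invariance of the measure and Markov's inequality, (i), (ii) and (iv) fail on a set of measure $O(T_1\ell+h^{1/4}/\ell)=o(1)$.

The flux of the invariant measure through the boundary is $2|\xi\cdot\nn|\,dS\,d\xi$. Hence the sum of $\log(1+C_0/|\xi(t_k)\cdot\nn|)$ over $0<t_k\leq1$ is integrable on $X_J$. By the ergodic theorem, the sum over $|t_k|\leq T_1$, divided by $2T_1$, converges almost everywhere to some $\mathfrak l\in L^1(X_J)$. So (iii) fails on a set whose measure has upper limit at most
\[
\eta(\theta):=|\{\mathfrak l\geq\gamma/(3\theta)\}|~,
\]
and this is $o(\theta)$ because $\mathfrak l$ is integrable.

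Fix $\rho\in X^h$. We treat $t\geq0$, the other direction being the same. Number the reflections $0<t_1<t_2<\cdots$, and put $t_0=0$. Let $x_k(t)$ be the straight motion, with momentum $\xi_k$, that agrees with $x(t)$ on $[t_k,t_{k+1}]$. By (i), (ii) and the graph condition, $t_{k+1}-t_k\geq c\ell$ in the time range considered. For the same reasons, at each reflection,
\begin{equation}\label{Transversal}
\dist(x_j(t),\partial\Omega)\geq c\ell|t-t_k|\quad\text{for }j\in\{k-1,k\},\ |t-t_k|\leq\ell^2~,
\end{equation}
and both lines cross $\partial\Omega$ at time $t_k$. Call the intervals $|t-t_k|\leq\ell^2$, $k\geq1$, the \emph{collision windows}. They cover a part of $[0,T]$ of length $O(T\ell)$. Outside them $\dist(x(t),\partial\Omega)\geq\ell^3$, since by (ii) a smaller distance changes at rate at least $2\ell$.

\emph{Gaussian beams.} The function $u_k=a_k(t)h^{-d/4}e^{\ii\phi_k/h}$, where
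\[
\phi_k(t,y)=|\xi|^2t+\xi_k\cdot(y-x_k(t))+\tfrac12(y-x_k(t))\cdot Z_k(t)(y-x_k(t))~,
\]
solves $\partial_tu=\ii h\Delta u$ on $\RR^d$ if $Z_k$ is symmetric, $\dot Z_k=-2Z_k^2$ and $\dot a_k=-a_k\tr Z_k$. We start from $Z_0(0)=\ii I$ and $a_0(0)=\pi^{-d/4}$.

To pass from $u_{k-1}$ to $u_k$, use coordinates in which the reflection occurs at $(t,y)=(0,0)$ and the boundary is $y_d=\frac12y'\cdot\mathsf Hy'+O(|y'|^3)$. Write $\xi_{k-1}=(\xi',\xi_\perp)$, let $\mathsf R$ be the reflection in $y_d=0$, and put $v=(y'-2t\xi',-2t\xi_\perp)$. On the boundary, the two phases have the same constant and linear terms in $(t,y')$. Their quadratic terms are, respectively,
\[
\tfrac12\,\xi_\perp\,y'\cdot\mathsf Hy'+\tfrac12\,v\cdot Z_{k-1}v\quad,\quad-\tfrac12\,\xi_\perp\,y'\cdot\mathsf Hy'+\tfrac12\,\mathsf Rv\cdot Z_k\mathsf Rv~.
\]
Since $y'=v'-\xi'v_d/\xi_\perp$, we have $2\xi_\perp\,y'\cdot\mathsf Hy'=v\cdot\Xi v$ for a real symmetric matrix with $\|\Xi\|\leq C_0/|\xi_\perp|$. This defines $C_0$. At time $t_k$ we set
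\[
Z_k=\mathsf R(Z_{k-1}+\Xi)\mathsf R\quad,\quad a_k=a_{k-1}~.
\]
Then the phases agree to second order on the boundary, and every $u_k$ has norm one in $L^2(\RR^d)$.

To bound $Z_k$, write it as $Y_2Y_1^{-1}$. Here $(Y_1,Y_2)$ starts at $(I,\ii I)$, evolves by $\dot Y_1=2Y_2$ and $\dot Y_2=0$, and jumps to $(\mathsf RY_1,\mathsf R(Y_2+\Xi Y_1))$ at reflections. These operations preserve the identity $Y_1^*Y_2-Y_2^*Y_1=2\ii I$, which gives $\|Y_1^{-1}\|\leq\|Y_2\|$ and $\Im Z_k=(Y_1Y_1^*)^{-1}$. By (iii), $\|Y_1\|+\|Y_2\|\leq Ce^{2T_1}\ell^{-1}\leq C\ell^{-2}$. Thus, on $[t_k,t_{k+1}]$ and the adjacent collision windows, for times up to $T_1$,
\begin{equation}\label{Widths}
\|Z_k\|\leq C\ell^{-4}\quad,\quad\Im Z_k\geq c\ell^4\quad,\quad|a_k|\leq\ell^{-C}~.
\end{equation}

Multiply each $u_k$ by a smooth cutoff to the ball of radius $h^{1/4}$ about $x_k(t)$, equal to one on the ball of half that radius. By~\eqref{Widths} it still solves the equation up to $O(h^\infty)$. Define $\tilde u=(-1)^ku_k$ between the $k$th and $(k+1)$st collision windows, and $\tilde u=(-1)^{k-1}(u_{k-1}-u_k)$ during the $k$th. Since $h^{1/4}\ll\ell^3$, \eqref{Transversal} shows that each beam is added or removed only when it is supported outside $\overline\Omega$. So $\tilde u$ solves the equation in $\Omega$ up to $O(h^\infty)$, and it vanishes near $\partial\Omega$ outside the collision windows.

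Consider $y\in\partial\Omega$ during the $k$th window. By~\eqref{Transversal} and~\eqref{Widths}, both beams are $O(h^\infty)$ unless $|y-x(t_k)|+|t-t_k|\leq h^{1/2}\ell^{-4}$. In that region the phases differ by at most $h^{3/2}\ell^{-C}$ and the amplitudes by at most $h^{1/2}\ell^{-C}$. The region has $dS\,dt$-measure at most $h^{d/2}\ell^{-C}$, so
\begin{equation}\label{Mismatch}
\int_{|t-t_k|\leq\ell^2}\int_{\partial\Omega}|\tilde u|^2\,dS\,dt\leq h\,\ell^{-C}~.
\end{equation}

\emph{Comparison with the exact solution.} Let $b_1=1+\max J$ and $u(t)=e^{-\ii tH_0/h}\one_{[0,b_1]}(H_0)g_\rho$. By~\eqref{Energy}, this is within $Ch^{1/2}$ of $e^{-\ii tH_0/h}g_\rho$. The norms of $u$, $h\nabla u$ and $h^2\Delta u$ are bounded. Choose a real vector field $\mathbf m$ supported in the coordinate ball about $x(t_k)$, with $|\mathbf m|\leq1$ and $|\nabla\mathbf m|\leq C/\ell$, such that $\mathbf m\cdot\nn\geq0$ on $\partial\Omega$ and $\mathbf m\cdot\nn\geq1/2$ within $c\ell$ of $x(t_k)$. In that ball $u$ is $H^2$ up to the boundary. Rellich's identity and the equation $\partial_tu=\ii h\Delta u$ give
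\begin{align*}
\int_{\partial\Omega}(\mathbf m\cdot\nn)|h\partial_\nn u|^2\,dS&=2h^2\,\Re\int_\Omega\Delta u\;\mathbf m\cdot\nabla\bar u+O(\ell^{-1})\\
&=\frac{d}{dt}\,\Im\int_\Omega u\;\mathbf m\cdot h\nabla\bar u+O(\ell^{-1})~.
\end{align*}
The integral of the left side over the collision window is therefore bounded. By Green's formula,
\[
\Big|\frac{d}{dt}\ip{\tilde u}{u}\Big|\leq\int_{\partial\Omega}|\tilde u|\,|h\partial_\nn u|\,dS+O(h^\infty)~.
\]
By~\eqref{Mismatch}, each of the $O(T/\ell)$ collisions changes $\ip{\tilde u}{u}$ by at most $h^{1/2}\ell^{-C}$. Its initial value is $1+O(h^{1/2})$. Outside the collision windows both vectors have norm at most one, so there $\|\tilde u-u\|^2\leq h^{1/2}\ell^{-C}$. We fix $\gamma$ so small that this is at most $\ell^2$.

At such times $\tilde u$ is supported within $h^{1/4}$ of $x(t)$. The integrand in~\eqref{Follow} is thus $O(\ell)$, except during the collision windows and the times in (iv). These have total length $O(T\ell)$, and the integrand is always at most one.
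\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Put $\varepsilon=s/\Lambda$ and
\[
H=h^2\cL_V(s)=H_0+h^2(V_0+V)+\ii\varepsilon\chi_K~.
\]
In both regimes, $ch\leq\varepsilon\leq h^{c}$ for some $c>0$ and all large $n$. The numerical range of $H$, and hence its eigenvalues $z_j=\mu_j/\Lambda$, lie in the strip $0\leq\Im z\leq\varepsilon$.

Fix $\beta\in[-1,1]$ and a polynomial $w(z)=((z-w_0)/w_1)^{2m}$ with $w_0>w_1>0$, where $m$ is so large that $J=\{z\in\RR:w(z)\leq4\}$ lies in $(0,\infty)$. Define
\[
\alpha_j=\Im z_j/\varepsilon-\Re w(z_j)\quad,\quad\alpha(\rho)=q(\rho)-w(|\xi|^2)\quad\text{on }\Omega\times\RR^d~.
\]
The level sets of $\alpha$ are null, because $q$ does not depend on $|\xi|$. We first prove the theorem with the region $\{\alpha_j>\beta\}$ in place of a rectangle. For a small parameter $\theta\in(0,1)$, let
\[
\Theta=\theta\log(1/h)\quad,\quad T=h\Theta/\varepsilon\quad,\quad f(z)=e^{-\ii Tz/h}e^{-\Theta w(z)}\quad,\quad G=f(H)~.
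\]
Then $|f(z_j)|=e^{\Theta\alpha_j}$ and $T\leq C\Theta$. Moreover, $T\to\infty$ in regime (A) and $T\to0$ in regime (B). This is the only difference between the regimes. Constants below may depend on $w$, but not on $\theta$ or on the realization of $V$. We let $n\to\infty$ first, and then $\theta\to0$.

Functions that decay rapidly in horizontal strips are applied to $H$ by Cauchy's formula, on the boundary of a strip containing the numerical range. Step 1 shows that $G$ is of trace class. Its generalized eigenspace for an eigenvalue $\lambda\neq0$ is finite-dimensional and invariant under the resolvent of $H$. It is therefore the sum of the generalized eigenspaces of $H$ with $f(z_j)=\lambda$.

\emph{Step 1: the energy window.} By Weyl's law, the $d$th power of the Schatten $d$-norm of $(H_0+\ii)^{-1}$ is $O(h^{-d})$. Since $\|H-H_0\|\leq C\varepsilon$, the same holds for $H$, and
\[
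\|(H+\ii)^{-d}-(H_0+\ii)^{-d}\|_1\leq C\varepsilon h^{-d}~.
\]
In particular, a fixed bounded set contains $O(h^{-d})$ of the $z_j$. Write $e^{-\Theta w(z)}=f_1(z)(z+\ii)^{-d}$. Cauchy's formula on $|\Im z|=1/2$ gives $\|f_1(H)\|\leq Ce^{C\Theta}$ and $\|f_1(H)-f_1(H_0)\|\leq C\varepsilon e^{C\Theta}$. If $\theta$ is small, it follows that
\begin{equation}\label{Cutoff}
\|e^{-\Theta w(H)}-e^{-\Theta w(H_0)}\|+h^d\|e^{-\Theta w(H)}-e^{-\Theta w(H_0)}\|_1\leq C\varepsilon e^{C\Theta}\leq Ce^{-5\Theta}~.
\end{equation}
Let $E=\one_J(H_0)$. We have $\|e^{-\ii TH/h}\|\leq e^\Theta$, $w\geq4$ on $\RR\setminus J$, and $\tr e^{-w(H_0)}\leq Ch^{-d}$. Hence $\|G\|\leq2e^\Theta$ and
\begin{equation}\label{Tail}
\|G(I-E)\|+h^d\|G(I-E)\|_1\leq Ce^{-3\Theta}~,
\end{equation}
and likewise for $G^*$.

We will apply Proposition~\ref{Abstract} with some $\zeta$ in the annulus
\begin{equation}\label{Annulus}
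2e^{\beta\Theta}\leq|\zeta|\leq4e^{\beta\Theta}~.
\end{equation}
Then $r\geq e^{-\Theta}$ and $\|B\|\leq3\Theta$. By~\eqref{Tail}, $\nu\leq\rank E+\|G(I-E)\|_1/r\leq Ch^{-d}$.

\emph{Step 2: coherent states are approximate singular vectors.} Take $X^h$ from Proposition~\ref{Packets}. Since $T\leq C\theta\log(1/h)$, the upper limit of $|X_J\setminus X^h|$ is at most $\eta_\theta:=\eta(C\theta)=o(\theta)$. Put
\[
q_\pm(\rho)=\frac1T\int_0^T\chi_K(x(\pm t))\,dt\quad,\quad\alpha_\pm=q_\pm-w(|\xi|^2)~.
\]
Then $\alpha_\pm\to\alpha$ almost everywhere. In regime (A) this is the ergodic theorem. In regime (B) it holds because $T\to0$ and $\partial K$ is null.

Let $\rho\in X^h$ and $u(t)=e^{-\ii tH_0/h}g_\rho$. The function $v(t)=\exp\big(\frac\varepsilon h\int_0^t\chi_K(x(t'))\,dt'\big)u(t)$ satisfies
\[
(\partial_t+\ii H/h)v=\ii h(V_0+V)v-\frac\varepsilon h\big(\chi_K-\chi_K(x(t))\big)v~.
\]
Duhamel's formula and~\eqref{Follow} give the first of the following estimates. The same argument for $H^*$, run backwards from time $T$, gives the second:
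\begin{align*}
e^{-\ii TH/h}g_\rho&=e^{\Theta q_+}u(T)+O(\Theta e^\Theta h^\gamma)~,\\
e^{\ii TH^*/h}u(T)&=e^{\Theta q_+}g_\rho+O(\Theta e^\Theta h^\gamma)~.
\end{align*}
There are corresponding estimates on $[-T,0]$, with $q_-$ and the two propagators in the opposite order. Combining them with~\eqref{Energy} and~\eqref{Cutoff}, we obtain for small $\theta$
\[
G^*Gg_\rho=e^{2\Theta\alpha_+}g_\rho+O(e^{-3\Theta})\quad,\quad GG^*g_\rho=e^{2\Theta\alpha_-}g_\rho+O(e^{-3\Theta})~.
\]
The functions of $G^*G$ and $GG^*$ that define $P_\pm$ and $B$ have Lipschitz constant at most $r^{-2}\leq e^{2\Theta}$. By the spectral theorem and bounded convergence,
\begin{equation}\label{Symbols}
\int_{X^h}\big\|(P_\pm-\one_{\{\alpha>\beta\}})g_\rho\big\|\,d\rho\to0\quad,\quad\int_{X^h}\big\|(B/\Theta-(\alpha-\beta)_+)g_\rho\big\|\,d\rho\to0~.
\end{equation}

Points outside $X_J$ do not contribute to the traces of these operators. Indeed, let $\cB$ be $P_+$, $P_-$ or $B/\Theta$. Then $0\leq\cB\leq3$, and $\cB$ is bounded above by $G^*G/r^2$ or by $GG^*/r^2$. So, by~\eqref{Window} and~\eqref{Tail},
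\[
\int_{\RR^{2d}\setminus X_J}\ip{\cB g_\rho}{g_\rho}\,d\rho\leq6\int_{\RR^{2d}\setminus X_J}\|Eg_\rho\|^2\,d\rho+2(2\pi h)^d\|\cB^{1/2}(I-E)\|_2^2\to0~.
\]
As $P_\pm^2\leq P_\pm$, the integral of $|\ip{P_-g_\rho}{P_+g_\rho}|$ over the same set also tends to zero. All integrands are bounded on $X_J\setminus X^h$, and $\{\alpha>\beta\}\subset X_J$. Thus~\eqref{Trace} and~\eqref{Symbols} give
\begin{gather}
\limsup\,(2\pi h)^d\tr\big(P_+(I-P_-)\big)\leq\eta_\theta~,\label{Defect}\\
\limsup\Big|\frac{(2\pi h)^d}{\Theta}\tr B-\int(\alpha-\beta)_+\,d\rho\Big|\leq C\eta_\theta~.\label{Volume}
\end{gather}

\emph{Step 3: the choice of $\zeta$.} Let $S=\{|\Im z|<2\varepsilon\}$. On $\partial S$ the resolvent of $H$ is $O(1/h)$, and $\int_{\partial S}(|f|+|f'|)\,|dz|\leq h^{-C}$. So $f(\partial S)$ consists of two curves of length at most $h^{-C}$, while the annulus~\eqref{Annulus} has area at least $h^2$. We can therefore choose a deterministic $\zeta$ in the annulus with $\dist(\zeta,f(\partial S))\geq h^C$.

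By the argument principle, $f=\zeta$ has at most $h^{-C}$ solutions $\hat z_k$ in $S$. They satisfy $\Re w(\hat z_k)\leq3$, so they are bounded, and $|f'(\hat z_k)|=\Theta|\zeta|\,|\ii/\varepsilon+w'(\hat z_k)|\geq|\zeta|$. These points are deterministic. Apply Proposition~\ref{Resolvent}, with $C\Lambda$ in place of $\Lambda$, to each $U=V_0+\ii s\chi_K-\Lambda\hat z_k$. Except with probability $\Lambda^{-2}\leq n^{-2}$, we get
\[
\max_k\|(H-\hat z_k)^{-1}\|\leq h^{-C}~.
\]
By the Borel--Cantelli lemma, this holds almost surely for all large $n$. Cauchy's formula for the meromorphic function $f/(\zeta-f)$ then gives
\[
(I-G/\zeta)^{-1}=I+\frac1{2\pi\ii}\int_{\partial S}\frac{f(z)}{\zeta-f(z)}(z-H)^{-1}\,dz+\sum_k\frac{\zeta}{f'(\hat z_k)}(\hat z_k-H)^{-1}~.
\]
Hence $\log\Gamma\leq C\log(1/h)=C\Theta/\theta$. With~\eqref{Defect} and the bound on $\nu$, we conclude that almost surely
\begin{equation}\label{Remainder}
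\limsup\,(2\pi h)^d\,\cR/\Theta\leq C\eta_\theta/\theta~.
\end{equation}
The right side tends to zero with $\theta$.

\emph{Step 4: the region $\{\alpha_j>\beta\}$.} Only $O(h^{-d})$ of the $\alpha_j$ exceed $-1$, so
\[
\sum_j\log_+(|f(z_j)|/r)=\Theta\sum_j(\alpha_j-\beta)_++O(h^{-d})~.
\]
The numbers $\alpha_j$ do not depend on $\theta$. We combine~\eqref{Chain}, \eqref{Volume} and~\eqref{Remainder}, and let $\theta\to0$ along a sequence. Almost surely,
\[
(2\pi h)^d\sum_j(\alpha_j-\beta)_+\to\int(\alpha-\beta)_+\,d\rho~.
\]
This holds simultaneously for all rational $\beta\in[-1,1]$. Both sides are convex in $\beta$, and the limit is differentiable, so the derivatives converge in $(-1,1)$. Let $\Pi_{w,\beta}$ be the orthogonal projector onto the span of the generalized eigenvectors with $\alpha_j>\beta$. For $\beta\in(-1,1)$ we have shown that
\begin{equation}\label{Count}
\int_{\RR^{2d}}\|\Pi_{w,\beta}\,g_\rho\|^2\,d\rho=(2\pi h)^d\rank\Pi_{w,\beta}\to|\{\alpha>\beta\}|~.
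\end{equation}

Since $r\geq e^{\beta\Theta}$, the projector in Proposition~\ref{Abstract} is at most $\Pi_{w,\beta}$. So~\eqref{Chain} also gives
\[
\|(I-\Pi_{w,\beta})B\|_2^2\leq\|B\|\tr\big((I-\Pi_{w,\beta})B\big)\leq C\Theta\cR~.
\]
By~\eqref{Trace}, \eqref{Symbols} and~\eqref{Remainder},
\[
\limsup\int(\alpha-\beta)_+^2\,\|(I-\Pi_{w,\beta})g_\rho\|^2\,d\rho\leq C\eta_\theta/\theta~.
\]
The left side does not depend on $\theta$, so it vanishes. Thus $\|\Pi_{w,\beta}\,g_\rho\|\to1$ in measure on $\{\alpha>\beta\}$. By~\eqref{Count} no mass is left for the complement, and so almost surely
\begin{equation}\label{Curved}
\|\Pi_{w,\beta}\,g_\rho\|^2\to\one_{\{\alpha>\beta\}}\quad\text{in }L^1(\RR^{2d})~.
\end{equation}

\emph{Step 5: rectangles.} Almost surely, \eqref{Curved} holds for all rational $w_0,w_1$, all admissible $m$, and all rational $\beta\in(-1,1)$. Let $a$, $b$ and $\beta$ be as in the theorem, and choose rationals $-1<\beta'<\beta<\beta''<1$. Choose $w^{\mathrm{out}}$ with $[w_0-w_1,w_0+w_1]$ slightly larger than $[a,b]$, and $w^{\mathrm{in}}$ with this interval slightly smaller. Take $m$ so large that $w^{\mathrm{out}}\leq(\beta-\beta')/2$ on $[a,b]$ and $w^{\mathrm{in}}\geq4$ on $\RR\setminus[a,b]$. Since $\Re w(z_j)=w(\Re z_j)+O(\varepsilon)(1+w(\Re z_j))$, for large $n$ we have
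\[
\Pi_{w^{\mathrm{in}},\beta''}\leq\Pi\leq\Pi_{w^{\mathrm{out}},\beta'}~.
\]
The phase space densities are ordered in the same way. Because $|\{q=\beta\}|=0$, the limits~\eqref{Curved} of the two outer densities can be made arbitrarily close to $\one_\cS$ in $L^1$. This proves~\eqref{MainLimit}.
\end{proof}

\section{Algorithm Template}\label{Algorithm}
Theorem~\ref{Main} suggests three changes to the template of~\cite{DO} at high energy. A small random potential is added, the shift is chosen from the energy with no reference to the gaps, and the output is an invariant subspace.

\begin{algorithm}
\caption{Search space for eigenvectors localized in $K$}\label{Template}
\begin{algorithmic}[1]
\Procedure{search\_space}{$a,b,\Lambda,\beta,K$}
\State draw $V$ as in~\eqref{Noise}\Comment{Prop.~\ref{Resolvent}}
\State set $s=\sqrt\Lambda$\Comment{Thm.~\ref{Main}, regime (A)}
\State find the invariant subspace $\cE$ of $\cL_V(s)$ for $[a\Lambda,b\Lambda]+\ii[\beta s,s]$
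\State \textbf{return} an orthonormal basis of $\cE$\Comment{Thm.~\ref{Capture}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

Theorem~\ref{Main} gives the size of the output. The next result relates it to~\eqref{KeyTask}. It concerns the eigenvectors of the given operator $\cL$, which does not include $V$, so the randomness belongs to the algorithm alone.

\begin{theorem}\label{Capture}
In the setting of Theorem~\ref{Main}, let $\psi_1,\ldots,\psi_N$ be orthonormal eigenvectors of $\cL$ for its eigenvalues in $[a\Lambda,b\Lambda]$. Almost surely,
\[
\frac1N\sum_{j=1}^N\Big(\dist(\psi_j,\cE)^2-\frac{\delta^2(\psi_j)}{1-\beta}\Big)_+\to0~.
\]
In particular, all but $o(N)$ of the $\psi_j$ lie within $\delta(\psi_j)/\sqrt{1-\beta}+o(1)$ of $\cE$.
\end{theorem}
\begin{proof}
Let $X=X_{[a,b]}$, let $E$ be the projector onto the span of the $\psi_j$, and put $m_j(\rho)=(2\pi h)^{-d}|\ip{\psi_j}{g_\rho}|^2$. Let $0\leq\cB\leq I$ be an operator and $0\leq u\leq1$ a function on $X$. Expanding $\ip{\cB\psi_j}{\psi_j}$ in coherent states and applying the Cauchy--Schwarz inequality in $j$, we get
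\begin{multline*}
(2\pi h)^d\sum_j\Big|\ip{\cB\psi_j}{\psi_j}-\int_Xu\,m_j\,d\rho\Big|\\
\leq\int_X\|(\cB-u(\rho))g_\rho\|\,d\rho+\int_{\RR^{2d}\setminus X}\|E\cB g_\rho\|\,\|Eg_\rho\|\,d\rho~.
\end{multline*}
The last term tends to zero by~\eqref{Window} for $h^2\cL$, since $\int\|E\cB g_\rho\|^2\,d\rho\leq(2\pi h)^dN\leq C$.

First take $\cB=I-\Pi$ and $u=\one_{\{q<\beta\}}$. The integral over $X$ tends to zero by~\eqref{MainLimit}. Next, with $T$ as in the proof of Theorem~\ref{Main}, take
\[
\cB=\frac1T\int_0^Te^{\ii th\cL}(1-\chi_K)e^{-\ii th\cL}\,dt\quad,\quad u=1-q~.
\]
Then $\ip{\cB\psi_j}{\psi_j}=\delta^2(\psi_j)$ for every $\theta$. Since $e^{-\ii th\cL}=e^{-\ii tH_0/h}+O(ht)$, Proposition~\ref{Packets} bounds the upper limit of the integral over $X$ by a quantity that tends to zero with $\theta$. Thus, up to errors whose absolute values have mean $o(1)$ over $j$,
\begin{equation}\label{Diagonal}
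\dist(\psi_j,\cE)^2=\int_X\one_{\{q<\beta\}}\,m_j\,d\rho\quad,\quad\delta^2(\psi_j)=\int_X(1-q)\,m_j\,d\rho~.
\end{equation}
The theorem follows from $\one_{\{q<\beta\}}\leq(1-q)/(1-\beta)$.
\end{proof}

\section{Applications and Illustrations}\label{Applications}
All statements about $\cL_V(s)$ in this section hold almost surely, under the hypotheses of Theorem~\ref{Main}.

\subsection{Separation of Regular and Chaotic States.}
Order the eigenvalues of $\cL_V(s)$ in the energy window by decreasing imaginary part, and orthonormalize the generalized eigenvectors in that order. The resulting Schur vectors divide among the invariant sets that $\bar\chi_K$ distinguishes.

\begin{corollary}\label{Percival}
In regime (A), let $-1<\beta_1<\beta_2<1$ satisfy $|\{\bar\chi_K=\beta_i\}|=0$, and put $\cS'=\{\rho\in X_{[a,b]}:\beta_1\leq\bar\chi_K<\beta_2\}$. The number of Schur vectors with $\beta_1s\leq\Im\mu<\beta_2s$ is $N|\cS'|/|X_{[a,b]}|+o(N)$. For all but $o(N)$ of these vectors $\phi$, the probability density $(2\pi h)^{-d}|\ip{\phi}{g_\rho}|^2$ has mass $1-o(1)$ in $\cS'$.
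\end{corollary}
\begin{proof}
These vectors form an orthonormal basis of $\cE(\beta_1)\ominus\cE(\beta_2)$. By~\eqref{MainLimit}, $\sum_\phi|\ip{\phi}{g_\rho}|^2\to\one_{\cS'}$ in $L^1$. Integration gives the count, and Markov's inequality gives the rest.
\end{proof}

For example, let $\Omega$ be a mushroom with a semicircular cap $K$ and a centered rectangular stem. Its phase space consists of the regular orbits, which never leave the cap, and a single ergodic component~\cite{Bu}. If $\varrho$ is the regular fraction, then $\bar\chi_K$ equals $1$ on the first part and $q_c=(|K|/|\Omega|-\varrho)/(1-\varrho)<1$ on the second. So all but $o(N)$ of the eigenvalues in the window lie within $o(s)$ of the two lines $\Im\mu=s$ and $\Im\mu=q_cs$, in proportions $\varrho$ and $1-\varrho$. Their Schur vectors live on the regular and the chaotic part, respectively. No stem length has to be excluded.

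\subsection{A Disk with a Hole.}
The domain $\Omega=B_1(0,0)\setminus\overline{B_{1/5}(0,1/2)}$ appears in~\cite{DO}; here we impose Dirichlet conditions. We need no information about its ergodic components. Take $K=\{7/10<|x|<1\}$. By the ergodic theorem, almost every orbit that leaves $K$ spends a positive fraction of its time outside $K$. So, up to a null set, $\bar\chi_K=1$ exactly on the chords at distance more than $7/10$ from the origin. As $\beta\uparrow1$, the limit of $\dim\cE/N$ in regime (A) therefore tends to
\[
\frac{25}{24\pi}\int_{7/10<|t|<1}2\sqrt{1-t^2}\,dt\approx0.196~,
\]
and $\cS$ shrinks to the whispering gallery region. In regime (B) the limit is $|K|/|\Omega|=17/32$, for every $\beta\in(0,1)$.

\subsection{The Largest Informative Shift.}
Suppose that the billiard is ergodic, as the stadium is, and that $0<|K|/|\Omega|<\beta<1$. Then $\bar\chi_K=|K|/|\Omega|$ almost everywhere. Only $o(N)$ of the $\psi_j$ have $\tau^2(\psi_j)\geq\beta$, by quantum ergodicity~\cite{ZZ} or by~\eqref{Diagonal} in regime (A). In regime (A) the shifted operator agrees, since $\dim\cE=o(N)$. In regime (B) it has $N|K|/|\Omega|+o(N)$ eigenvalues in the window whose eigenvectors satisfy $\tau^2\geq\beta$. So once $s$ passes $\sqrt\Lambda\log\Lambda$, the shift itself creates a positive proportion of localized states that $\cL$ does not have.

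\section{Concluding Remarks}\label{Conclusions}
We have identified the subspace selected by a large complex shift on a piecewise smooth Dirichlet billiard with a weak random potential, and located the scale at which it stops reflecting the dynamics. The results are asymptotic, come with no rate, and allow $o(N)$ exceptions. They therefore do not certify that any one localized eigenvector has been found. They describe spans and Schur vectors, and make no claim that an individual eigenvector of $\cL_V(s)$ is close to one of $\cL$. We do not know whether the random potential can be removed. Shifts $s\ll\sqrt\Lambda$ would require following wave packets beyond logarithmic times. At $s\asymp\sqrt\Lambda\log\Lambda$ the averages $q_+$ and $q_-$ need not agree, so~\eqref{Defect} is no longer available. Both ranges are left open.

\end{document}
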